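# A One-Phase Bicriteria Distributed Algorithm for Capacitated Vertex Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grandoni, Könemann, Panconesi and Sozio proved that a feasible instance of vertex cover with hard capacities can be approximated within a factor of $2+\epsilon$ by a deterministic distributed algorithm that exceeds the capacities by a factor of at most $4+\epsilon$. Their algorithm takes $O(\log(nW)/\epsilon)$ rounds, where $\epsilon\in(0,1]$, $n$ is the number of vertices, and $W$ is the ratio between the extreme (positive) vertex weights.

We give a short proof of this theorem. Our algorithm has a single phase and keeps one number per edge. Its analysis uses no linear program, and consists of an edge count and one inequality summed over the vertices. The same proof lowers the capacity violation from $4+\epsilon$ to $2+\epsilon$.

**Keywords:** Vertex Cover, Hard Capacities, Distributed Algorithms, Bicriteria Approximation

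## 1 Introduction

An instance of the *capacitated vertex cover* problem (capVC) is a simple graph $G=(V,E)$ on $n$ vertices, in which each vertex $v$ has a weight $\mathtt{wt}_v$ and a capacity $B_v\ge 1$. A *cover* $(C,\pi)$ is a set $C\subseteq V$ together with a map $\pi$ that sends each edge to one of its endpoints in $C$. The cover is *feasible* if $|\pi^{-1}(v)|\le B_v$ for all $v\in C$, and the instance is feasible if it has such a cover. We write $\mathtt{wt}(C)=\sum_{v\in C}\mathtt{wt}_v$, and $\mathtt{opt}$ denotes the least weight of a feasible cover. As in [6], running times are expressed in terms of

$$W=\mathtt{wt}_{max}/\mathtt{wt}_{min},$$

so weights are taken to be positive.

We work in the synchronous message-passing model. Each vertex is a processor that initially knows its identifier (of $O(\log n)$ bits), weight, capacity and incident edges, as well as an accuracy parameter $\epsilon$. In one round it may send a message to each neighbor.

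The main result of Grandoni, Könemann, Panconesi and Sozio [6, Theorem 2] is a deterministic algorithm in this model for feasible instances and $\epsilon\in(0,1]$. In $O(\log(nW)/\epsilon)$ rounds it finds a cover of weight at most $(2+\epsilon)\mathtt{opt}$ with at most $(4+\epsilon)B_v$ edges assigned to each vertex $v$. The algorithm has two phases. The first selects the cover, using four vertex states and four families of dual variables, and is analyzed by LP duality and a potential function. The second assigns the edges left over by the first. Each phase may use about twice the capacity of a vertex. We show that a single, much simpler process does both jobs.

**Related work.** Guha et al. [7] introduced capacitated vertex cover, in the version where a vertex may be bought several times. For hard capacities and general weights, Chuzhoy and Naor [4] showed that the problem is as hard to approximate as set cover. Some violation of the capacities is also unavoidable for fast distributed approximation algorithms [6, Theorem 3]. The use of edge prices for distributed vertex cover goes back to Khuller, Vishkin and Young [8].

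The closest work is [6] itself, and we know of no later proof of its main theorem. We take two ideas from it. One is the rule of its sequential algorithm: a vertex takes all its remaining edges once it is paid for and has at most about $2B_v$ of them. The other is the edge count in the second half of our Lemma 1. This is a form of [6, Lemma 5], whose short proof is credited there to Kaibel, and we reprove it. The same count underlies the graph partition of Barenboim and Elkin [1].

Geometrically growing prices are also standard. They appear in the dynamic algorithm of Bhattacharya, Henzinger and Italiano [3] and in its extension to soft capacities by Wei et al. [9]. Up to rounding and scaling, our initial prices are those used for uncapacitated covers by Ben-Basat et al. [2] and by Ghaffari, Jin and Nilis [5]. In [2] an edge speeds up its price increase only if all its endpoints agree, which resembles our marking step.

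**Our contribution.** We prove the following theorem, which contains Theorem 2 of [6].

**Theorem 1** *Let $\epsilon\in(0,1]$. There is a deterministic distributed algorithm that, on every feasible* capVC *instance with positive weights and capacities $B_v\ge1$, computes in $O(\log(nW)/\epsilon)$ rounds a cover $(C,\pi)$ with*

$$\mathtt{wt}(C)\le(2+\epsilon)\,\mathtt{opt}\qquad\text{and}\qquad|\pi^{-1}(v)|\le(2+\epsilon)B_v\quad\text{for all }v\in C.$$

The vertices need not know $n$, $W$ or any other global parameter of the instance. For integer weights, the messages of the first round have $O(\log n+\log\mathtt{wt}_{max})$ bits, which is the bound in [6]. All later messages have constant size.

The new step is to let a vertex raise only its *cheapest* unassigned edges. This keeps the raised prices around a vertex close enough for a simple local inequality to hold (Lemma 2). That inequality replaces the dual solution of [6]. It also holds while edges between two vertices that are already paid for keep being raised, so these edges need no second phase.

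**Organization of the paper.** Section 2.1 states the algorithm. Section 2.2 bounds the number of rounds and then the weight of the cover, which proves Theorem 1. No outside result is used.

## 2 A distributed algorithm

Let $\delta(v)$ be the set of edges incident to $v$. Each edge $e$ has a *price* $\alpha_e$, known to both endpoints, and we write $\alpha(F)=\sum_{e\in F}\alpha_e$ for $F\subseteq E$. A vertex $v$ is *tight* if $\alpha(\delta(v))\ge\mathtt{wt}_v$, where assigned and unassigned edges both count. We use $d_v$ for the current number of unassigned edges in $\delta(v)$.

### 2.1 The algorithm

At the start $C$ is empty and all edges are unassigned. In a preliminary round, neighbors exchange their identifiers, weights and degrees. The initial price of $e=(u,v)$ is the largest number $(1+\epsilon)^j$, $j\in\mathbb Z$, that does not exceed

$$\min\left\{\frac{\mathtt{wt}_u}{|\delta(u)|},\ \frac{\mathtt{wt}_v}{|\delta(v)|}\right\}.$$

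Thus the initial prices in $\delta(v)$ sum to at most $\mathtt{wt}_v$.

In each later round, every vertex $v$ with $d_v>0$ does one of two things, according to the state at the beginning of the round:

**Claim.** If $v$ is tight and $d_v\le(2+\epsilon)B_v$, then $v$ joins $C$ and claims all its unassigned edges.

**Mark.** Otherwise, $v$ marks, for this round, all edges of minimum price among its unassigned edges.

Claims and marks are sent along the edges concerned. A claimed edge is assigned to the endpoint that claimed it, or to the one with the smaller identifier if both did. An edge marked by both endpoints is *raised*: its price is multiplied by $1+\epsilon$. No other price changes. A vertex stops when $d_v=0$.

A vertex that claims has no unassigned edge afterwards. It therefore claims only once, and receives at most $(2+\epsilon)B_v$ edges. This is the capacity bound of Theorem 1.

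### 2.2 Analysis

Fix a feasible instance and a feasible cover $(C^*,\pi^*)$ of weight $\mathtt{opt}$. We first show that the algorithm ends quickly.

**Lemma 1** *All edges are assigned within $O(\log(nW)/\epsilon)$ rounds.*

*Proof:* In every round, an edge of minimum price among all unassigned edges of $G$ is either claimed or marked by both endpoints. Since all prices are powers of $1+\epsilon$, this minimum grows by a factor of at least $1+\epsilon$ per round. It is initially at least $\mathtt{wt}_{min}/(2n)$. After $\lceil\log_{1+\epsilon}(2nW)\rceil$ rounds, every unassigned edge therefore has price at least $\mathtt{wt}_{max}$, and both its endpoints are tight.

Consider any later round. Suppose it begins with $m$ unassigned edges, and let $H=\{v: d_v>(2+\epsilon)B_v\}$ at that time. Vertices outside $H$ claim all their unassigned edges. So an edge that remains unassigned has both endpoints in $H$, and $\pi^*$ sends it to a vertex of $H$. The number of such edges is at most

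$$\sum_{v\in H}B_v\ \le\ \sum_{v\in H}\frac{d_v}{2+\epsilon}\ \le\ \frac{2m}{2+\epsilon}\ =\ \frac{m}{1+\epsilon/2}.$$

As $|E|<n^2$, no edge is left after $\lceil\log_{1+\epsilon/2}n^2\rceil$ such rounds. The lemma follows because $\ln(1+\epsilon/2)\ge\epsilon/4$ for $\epsilon\in(0,1]$. ■

From now on $\alpha$ denotes the final prices. The next lemma says that a set of edges that fits within the capacity of $v$ cannot cost much more than the other edges at $v$.

**Lemma 2** *For every vertex $v$ and every $F\subseteq\delta(v)$ with $|F|\le B_v$,*

$$\alpha(F)-\alpha(\delta(v)\setminus F)\ \le\ (1+\epsilon)\,\mathtt{wt}_v .$$

*Proof:* If no edge of $\delta(v)$ is ever raised, then $\alpha(F)\le\mathtt{wt}_v$ and we are done. Otherwise, consider the last round in which an edge of $\delta(v)$ is raised. Vertex $v$ marked in this round, so at its beginning $v$ was not tight or had $d_v>(2+\epsilon)B_v$.

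Suppose $v$ was not tight. Prices grow by a factor of at most $1+\epsilon$ in one round, so $\alpha(F)\le\alpha(\delta(v))\le(1+\epsilon)\mathtt{wt}_v$.

Suppose instead that $d_v>(2+\epsilon)B_v$, and let $p$ be the minimum price of these $d_v$ unassigned edges at the beginning of the round. More than $(1+\epsilon)B_v$ of them lie outside $F$, so

$$\alpha(\delta(v)\setminus F)\ \ge\ (1+\epsilon)B_v\,p. \tag{1}$$

An edge of $\delta(v)$ is raised only when it has the minimum price among the unassigned edges at $v$, and this minimum never decreases. Hence each edge of $F$ that was ever raised has final price at most $(1+\epsilon)p$. The other edges of $F$ keep their initial prices, which sum to at most $\mathtt{wt}_v$. Therefore

$$\alpha(F)\ \le\ (1+\epsilon)B_v\,p+\mathtt{wt}_v. \tag{2}$$

Subtracting (1) from (2) proves the lemma. ■

It remains to apply Lemma 2 to the edge sets of the optimal cover.

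**Lemma 3** $\mathtt{wt}(C)\le(2+\epsilon)\,\mathtt{opt}$.

*Proof:* For $v\in V$, let $F_v$ be the set of edges that $\pi^*$ assigns to $v$, and put

$$s_v=\alpha(F_v)-\alpha(\delta(v)\setminus F_v).$$

Each price is counted positively at one endpoint and negatively at the other, so $\sum_{v\in V}s_v=0$.

If $v\in C^*$, then $s_v\le(1+\epsilon)\mathtt{wt}_v$ by Lemma 2. If $v\notin C^*$, then $F_v$ is empty and $s_v=-\alpha(\delta(v))\le0$. If moreover $v\in C$, then $v$ is tight and $s_v\le-\mathtt{wt}_v$. Summing over all vertices gives

$$0\ \le\ (1+\epsilon)\,\mathtt{wt}(C^*)-\mathtt{wt}(C\setminus C^*).$$

Hence $\mathtt{wt}(C)\le\mathtt{wt}(C^*)+\mathtt{wt}(C\setminus C^*)\le(2+\epsilon)\,\mathtt{opt}$. ■

Theorem 1 follows from Lemmas 1 and 3 and the capacity bound in Section 2.1.

We remark that on an infeasible instance, which neither Theorem 1 nor Theorem 2 of [6] covers, our algorithm need not stop. If upper bounds on $n$ and $W$ are known, it can be halted after the number of rounds given in the proof of Lemma 1. Any edge still unassigned then shows its endpoints that the instance is infeasible.
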